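\documentclass[a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}

\begin{document}

\title{The cost of a finite batch in \\ conservative two-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Motivated by a gap between theory and simulation in a paper of Aldridge, we ask how many extra tests conservative two-stage group testing needs because the batch of $n$ items is finite. Each item is defective independently with probability $p$. As $p \to 0$, for every batch size with $np/\log(1/p) \to \infty$, we find the least possible expected number of tests to within $o(\log^2(1/p))$. It is $n$ times the large-batch cost per item, plus a penalty. The penalty is $(\frac12+o(1))\log_2^2(1/p)$ when $np^2 \to 0$. It falls along an explicit piecewise quadratic curve as $np^2$ grows, and vanishes to this order once $np^2 \geq (\ln 2)^2$. Our lower bound applies to every design, and rests on a refinement of the Harris inequality that charges for overlaps between pools. It also shows that, as $p\to0$, the optimal rate of two-stage testing, conservative or not, tends to $\ln 2$ exactly when $np/\log(1/p) \to \infty$.
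\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Group testing}

In \emph{group testing} we have a batch of $n$ items, some of them defective. A test is applied to a pool of items, and is positive precisely when the pool contains a defective item. The subject began with Dorfman \cite{dorfman}, and is surveyed in \cite{survey}.

We assume that tests are perfect, and that each item is defective independently with a known probability $p = 1-q$. Every item must be classified with certainty. The cost of an algorithm is its expected number of tests $\E T$. Its \emph{rate} is $nH(p)/\E T$, where $H$ is the binary entropy.

\subsection{Conservative two-stage testing}

A two-stage algorithm starts with $T_1$ tests chosen in advance. An item that appears in a negative test is \emph{cleared}. In \emph{conservative} two-stage testing \cite{aldridge}, the second stage tests each uncleared item on its own. The non-conservative version omits the \emph{definite defectives}, meaning those items that are the only uncleared member of some positive test.

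Write $T^*(n,p)$ for the least value of $\E T$ in the conservative version, and $T^\circ(n,p)$ for the least value in the non-conservative version. Randomising the first stage cannot lower either minimum. Since at most $np$ items are omitted on average,
\begin{equation} \label{compare}
T^*(n,p) - np \leq T^\circ(n,p) \leq T^*(n,p).
\end{equation}

Call an item \emph{hidden} if each of its tests contains another defective item. An item is uncleared exactly when it is defective or hidden. A test of $w$ items contains a defective other than a given member with probability
\[ \pi(w) = 1 - q^{w-1}. \]
If an item's tests have sizes $w_1,\dots,w_r$ and meet only in that item, then it is hidden with probability $\prod_j \pi(w_j)$. Dividing the cost of each test equally among its members leads to the cost per item
\begin{equation} \label{Adef}
A(p) = \min_{r \geq 0} \; \min_{w_1,\dots,w_r \in \{2,3,\dots\}} \Bigg\{ p + \sum_{j=1}^r \frac1{w_j} + q \prod_{j=1}^r \pi(w_j) \Bigg\}.
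\end{equation}
The minimum exists, because deleting an entry with $wq^w < 1$ lowers the value, and so only finitely many lists compete. Restricting to equal sizes gives
\[ D(p) = \min_{r,s} \Big\{ p + \frac rs + q\,\pi(s)^r \Big\}. \]
This is the large-$n$ cost per item of the best \emph{doubly constant} design of Broder and Kumar \cite{broder} and Aldridge \cite{aldridge}. That design has $r$ independent rounds, each a uniformly random partition of the batch into pools of size $s$.

Berger and Levenshtein \cite{berger} studied the order of growth of $T^\circ$. The work closest to ours is that of M\'ezard and Toninelli \cite{mezard}. In our notation, their Lemmas 1 and 2 give $T^*(n,p) \geq nA(p)$, and they note that the correlation step is exact when no two pools share two items. For $p = n^{-\beta}$ with $\beta < 1/2$, where suitable designs of that kind exist, they find $T^\circ$ to within $O(np)$ and obtain the optimal rate $\ln 2$. For $\beta \geq 1/2$ their bounds differ by a constant factor. Later analyses of random designs \cite{JAS, tan} reach the corresponding first-order constant, with small error probability, for all $0<\beta<1$. Aldridge \cite{aldridge} gives closed-form lower bounds on $T^*$ and shows that they are very close to $nD(p)$.

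The lower bounds of \cite{aldridge, mezard} are proportional to $n$, so they cannot detect an effect of the batch size. Such an effect has been noticed, though. Broder and Kumar mention a small loss in finite batches, due to correlation between rounds. In Aldridge's simulations, the doubly constant design uses about six tests more than the large-$n$ formula predicts, which he suggests is due to occasional batches with many defectives. We ask whether this loss belongs to the design or to the problem.

\subsection{Main results}

Throughout we write
\[ k = np, \qquad \rho = \log_2 \frac1p, \qquad \sigma = \frac{\ln 2}{p}, \qquad c = \frac{n}{\sigma^2} = \frac{np^2}{(\ln 2)^2}. \]
Except in Section \ref{example}, limits are taken as $p \to 0$ with $n = n(p)$. Good designs have about $\rho$ tests per item and $\sigma$ items per test. Two of their tests then share about $1/c$ items on average, so pools are forced to overlap in several items when $c<1$. The price of this is described by
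\begin{equation} \label{psidef}
\psi(c) = \max_{j = 0,1,2,\dots} \big\{ 2jc - j(j+1)c^2 \big\},
\end{equation}
where the maximum is attained at $j = \lfloor 1/c \rfloor$. The function $\psi$ is continuous and nonincreasing. It tends to $1$ as $c \to 0$, equals $1-c$ when $1/c$ is an integer, and is zero for $c \geq 1$.

\begin{theorem} \label{main}
If $p \to 0$ and $np/\log(1/p) \to \infty$, then
\[ T^*(n,p) = nA(p) + \Big( \tfrac12 \psi(c) + o(1) \Big) \log_2^2 \frac1p . \]
If in addition $np^3 \to 0$, then $A(p)$ may be replaced by $D(p)$.
\end{theorem}

For example, take $p = n^{-\beta}$. The penalty $T^* - nA(p)$ is asymptotic to $\frac12\beta^2 \log_2^2 n$ when $1/2<\beta<1$. When $0<\beta<1/2$ it is only $O(\log n)$, by Theorem \ref{free} below. Three first stages cover the range of Theorem \ref{main}.

\begin{description}
\item[Constant tests-per-item first stage] is one of the random designs of \cite{aldridge}. It is optimal to the stated accuracy when $c \to 0$.
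\item[Layered first stage] combines a bounded number of orthogonal arrays at random. It attains $\psi(c)$ when $c$ is bounded away from $0$ and is at most $2\rho$.
\item[Overlap-free first stage] has no two pools sharing two items. We use it when $c \geq 2\rho$.
\end{description}

The penalty is not caused by the conservative rule.

\begin{theorem} \label{noncons}
There is an absolute constant $\gamma > 0$ such that, if $p \to 0$, $np/\log(1/p) \to \infty$ and $np \leq p^{-\gamma}$, then
\[ T^\circ(n,p) = nA(p) - np + \Big( \tfrac12 + o(1) \Big) \log_2^2 \frac1p . \]
\end{theorem}

In small enough batches the penalty becomes a first-order effect. This identifies exactly where the M\'ezard--Toninelli rate is valid.

\begin{theorem} \label{rate}
Let $p \to 0$, with $n = n(p)$ arbitrary. For either version of two-stage testing, the optimal rate tends to $\ln 2$ if and only if $np/\log(1/p) \to \infty$.
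\end{theorem}

We do not determine here the optimal rate when $np = O(\log(1/p))$, nor the non-conservative penalty for $np > p^{-\gamma}$. Our lower bound is asymptotic in $p$, and gives no explicit numerical bound at a given prevalence.

\section{A numerical example} \label{example}

We first account for the extra tests seen in \cite{aldridge}.

\begin{theorem} \label{random}
Fix $p$ and integers $r, s \geq 2$, and let $n \to \infty$ through multiples of $s$. The random doubly constant design has
\[ \E T = n \Big( p + \frac rs + q\,\pi(s)^r \Big) + \binom r2 (s-1)^2 p\, q^{2s-2} \pi(s)^{r-2} + O(n^{-1/2}). \]
\end{theorem}

For the near-optimal $r$ and $s$ of Lemma \ref{params}(c) below, with $\Gamma = 0$, the second term is asymptotic to $\rho^2/2$ as $p \to 0$. So this design goes on paying the full penalty in large batches, where Theorem \ref{main} shows it can be avoided.

\begin{proof}
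Fix an item, and let $K$ count the defectives among the other items. Given the defective set, the rounds are independent, and in each the item's test has no other defective with probability $W = \binom{n-1-K}{s-1} / \binom{n-1}{s-1}$. So the item is hidden with probability $\E(1-W)^r$, and $\E W = q^{s-1}$.

Two independent choices of the item's $s-1$ companions share one item with probability $(s-1)^2/n + O(n^{-2})$, and more with probability $O(n^{-2})$. Hence
\[ \operatorname{Var} W = q^{2s-2} \, \frac{p}{q} \, \frac{(s-1)^2}{n} + O(n^{-2}). \]
Changing $K$ by $1$ changes $W$ by $O(1/n)$, so $\E|W - \E W|^3 = O(n^{-3/2})$. Expand $(1-W)^r$ about $W = \E W$, take expectations, and multiply by $nq$.
\end{proof}

The simulations in \cite{aldridge} have $n = 1000$, $p = 0.027$, $r = 4$ and $s = 25$. The two terms of Theorem \ref{random} are then $239.3$ and $5.8$, in good agreement with the simulated mean.

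Here $c \approx 1.5$, and a standard algebraic design in the style of \cite{kautz} removes the loss. Let $R$ be the ring $\mathbb F_8 \times \mathbb F_5$. Choose $\mu_1,\dots,\mu_4 \in R$ that are distinct in both coordinates, so that their differences are units. Label the items by $(a,b) \in I \times R$, where $I \subset R$ has $25$ elements. In round $j$, put $(a,b)$ in the test labelled $b + \mu_j a$. No two items meet twice, so the large-$n$ formula is exact. Table \ref{tab} compares the figures.

\begin{table}[ht]
\caption{Mean number of tests for $n = 1000$ and $p = 0.027$, with $160$ first-stage tests.}
\label{tab}
\begin{center}
\begin{tabular}{llc}
\hline
\textbf{First stage} & \textbf{Source of figure} & \textbf{Total tests} \\
\hline
Random doubly constant & simulation in \cite{aldridge} & 245.0 \\
Random doubly constant & two terms of Theorem \ref{random} & 245.1 \\
Algebraic & exact calculation & 239.3 \\
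\hline
\end{tabular}
\end{center}
\end{table}

\section{Algorithms for finite batches} \label{algs}

\subsection{Choosing the parameters}

Put $\ell = -\ln q \sim p$. With $w$ ranging over the reals, define
\[ f = \max_{w \geq 2} \{ -w \ln \pi(w) \}, \qquad d(w) = \frac fw + \ln \pi(w) \geq 0, \qquad B = p + \frac{\ln(qf) + 1}{f}. \]
Apart from allowing real $w$, the quantity $nB$ is Bound 3 of \cite[Theorem 6]{aldridge}; see also \cite[Lemma 3]{mezard}. We abbreviate $A(p)$ to $A$.

Since $\ell(w-1) = -\ln(1 - \pi(w))$ and $\pi(w) \geq p$, we have, uniformly in $w \geq 2$,
\begin{equation} \label{sym}
-\ell w \ln \pi(w) = \ln \pi(w) \, \ln(1 - \pi(w)) + O(p\rho).
\end{equation}
The function $\ln y \, \ln(1-y)$ tends to $0$ at both ends of $(0,1)$, and has its unique maximum at $y = 1/2$. Therefore $\ell f = (\ln 2)^2 + O(p\rho)$, and so $f \sim p\sigma^2$. Also, for each $\epsilon > 0$ there is a $\delta > 0$ such that, for small $p$,
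\begin{equation} \label{bad}
d(w) \geq \delta \, |\ln \pi(w)| \qquad \text{whenever } |\pi(w) - \tfrac12| > \epsilon .
\end{equation}

For a list $\mathbf w = (w_1,\dots,w_r)$ of reals that are at least $2$, and for $G \geq 0$, let
\[ a(\mathbf w, G) = p + \sum_j \frac1{w_j} + q\,\e^G \prod_j \pi(w_j), \qquad v = \ln \Big( qf\e^G \prod_j \pi(w_j) \Big). \]
This is the cost of an item whose chance of being hidden is inflated by a factor $\e^G$. Substituting the definitions gives the identity
\begin{equation} \label{identity}
f \big( a(\mathbf w, G) - B \big) = \sum_j d(w_j) + G + (\e^v - 1 - v).
\end{equation}
Every term on the right is nonnegative. In particular, $\Delta = f(A-B) \geq 0$.

\begin{lemma} \label{params}
The following hold as $p \to 0$.
\begin{enumerate}
\item[(a)] $\Delta = O(1/\rho)$, and hence $A \sim \rho/\sigma$.
\item[(b)] Any list attaining the minimum in \eqref{Adef} has $r \sim \rho$, and $w_j \sim \sigma$ uniformly in $j$.
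\item[(c)] If $0 \leq \Gamma = o(\rho)$, then there are integers $r \sim \rho$ and $s \sim \sigma$ with $q\e^\Gamma \pi(s)^r \sim 1/f$ and
\[ p + \frac rs + q\e^\Gamma \pi(s)^r \leq A + (1+o(1)) \frac\Gamma f + O(\rho^2p^3). \]
\end{enumerate}
In particular, $A \leq D(p) \leq A + O(\rho^2p^3)$.
\end{lemma}

\begin{proof}
Given $0 \leq \Gamma = o(\rho)$, let $L = \ln(qf) + \Gamma$ and $r = \lceil L/\ln 2 \rceil$. Solve $-r \ln \pi(w) = L$ for $w$, and let $s = \lceil w \rceil$. Then $\pi(s) = \frac12 + O(1/\rho)$, so \eqref{sym} gives $d(s) = O(\rho^{-2})$. For the list of $r$ copies of $s$, with $G = \Gamma$, we have $v = O(p\rho)$. So the right side of \eqref{identity} is $\Gamma + O(1/\rho)$. This proves (a), on taking $\Gamma = 0$, and proves (c) when $\Gamma \geq \rho^{-1/2}$.

Next take an optimal list, with $G=0$, and write $\pi_j = \pi(w_j)$. By \eqref{identity} and (a), we have $v \to 0$ and $\max_j d(w_j) \to 0$. Deleting $w_j$ cannot lower the cost, so $f/w_j \leq \e^v(1-\pi_j)/\pi_j$. Equivalently,
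\[ \ell f \leq \e^v \, \frac{1-\pi_j}{\pi_j} \big( \ell - \ln(1-\pi_j) \big). \]
This keeps $\pi_j$ bounded away from $1$. Then \eqref{bad} forces $\pi_j \to 1/2$ uniformly, which means $w_j \sim \sigma$. Since $\sum_j |\ln \pi_j| = \ln(qf) - v$, we get $r \sim \rho$. This is (b).

It remains to prove (c) for $\Gamma < \rho^{-1/2}$. Keep $r$ from the optimal list. On the interval $I = [0.9/\sigma, 1.1/\sigma]$, let $\Phi(x) = -\ln \pi(1/x)$. Writing $\pi = \pi(1/x)$,
\[ \Phi'(x) = \frac{1-\pi}{\pi} \, \frac{\ell}{x^2}, \qquad \Phi''(x) = \frac{1-\pi}{\pi} \, \frac{\ell}{x^3} \Big( \frac{\ell}{x\pi} - 2 \Big). \]
For small $p$ we have $\ell/x < 0.78$ and $\pi > 0.46$ on $I$. So $\Phi$ is concave there, with $\Phi' = O(p^{-1})$ and $\Phi'' = O(p^{-2})$.

Let $x^*$ minimise $F(x) = p + rx + q\e^{-r\Phi(x)}$ over $I$. Jensen's inequality, applied to the points $1/w_j \in I$, gives $F(x^*) \leq A$. Then \eqref{identity} and (a) give $q\e^{-r\Phi(x^*)} \sim 1/f$. Hence $\Phi(x^*) \to \ln 2$, so $x^* \sim 1/\sigma$ is an interior point and $F'(x^*) = 0$.

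Take $s = \lceil 1/x^* \rceil$, so that $|1/s - x^*| = O(p^2)$. Between these two points, $q\e^{-r\Phi} \sim 1/f$ and $F'' = O(\rho^2/p)$. Taylor's theorem gives $F(1/s) \leq A + O(\rho^2p^3)$. Including the factor $\e^\Gamma$ adds $(\e^\Gamma - 1)q\pi(s)^r = (1+o(1))\Gamma/f$.
\end{proof}

\subsection{Constant tests-per-item first stage}

This design has $r$ rounds of $Q$ tests. In every round, each item independently joins one uniformly chosen test.

\begin{theorem} \label{cpi}
If $k/\rho \to \infty$ and $c \to 0$, then a constant tests-per-item first stage achieves
\[ \E T \leq nA + \big( \tfrac12 + o(1) \big) \rho^2. \]
\end{theorem}

\begin{proof}
Fix $\epsilon > 0$, and put $\Gamma = (1+\epsilon) f\rho^2/(2n)$. This has order $\rho^2/k = o(\rho)$. Take $r$ and $s$ from Lemma \ref{params}(c), and let $Q = \lceil n/s \rceil \sim k/\ln 2$.

An item is hidden with probability $P = \E \big(1 - (1-1/Q)^K\big)^r$, where $K$ is binomial with parameters $n-1$ and $p$. Let $\pi_0 = 1 - (1-1/Q)^k$, which tends to $1/2$. The function $K \mapsto \ln(1 - (1-1/Q)^K)$ is concave, so it lies below its tangent at $k$. This gives
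\[ P \leq \pi_0^r \, \E\, \e^{\theta(K-k)} \leq \pi_0^r \exp \big( k(\e^\theta - 1 - \theta) \big), \qquad \text{where } \theta \sim r/Q \to 0. \]
The exponent on the right is asymptotic to $kr^2/(2Q^2) \sim f\rho^2/(2n)$.

Since $k/Q \leq ps$, we have $\pi_0 \leq \pi(s) + O(p + 1/k)$. Therefore
\begin{equation} \label{pizero}
\pi_0^r \leq \pi(s)^r \exp \big( O(p\rho + \rho/k) \big).
\end{equation}
Both error terms are $o(\rho^2/k)$, because $kp \to 0$. So $P \leq \e^\Gamma \pi(s)^r$ for small $p$. As $T_1 \leq nr/s + r$, Lemma \ref{params}(c) yields
\[ \E T \leq r + nA + (1+o(1)) \frac{n\Gamma}{f} + O(n\rho^2p^3) = nA + \Big( \frac{1+\epsilon}{2} + o(1) \Big) \rho^2. \]
Now let $\epsilon \to 0$.
\end{proof}

\subsection{Layered first stage}

When $c$ is of constant order, we need the overlaps between pools to be nearly equal. We use a theorem of Chowla, Erd\H os and Straus \cite{CES}: for all large $Q$, there are more than $\frac13 Q^{1/91}$ mutually orthogonal Latin squares of order $Q$. So if $r = O(\log Q)$ and $Q$ is large, there is an orthogonal array of $Q^2$ vectors $(x_0,\dots,x_r) \in \{1,\dots,Q\}^{r+1}$, in which any two coordinates take each pair of values exactly once.

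A \emph{layer of height} $b \leq Q$ consists of the $bQ$ vectors with $x_0 \leq b$, regarded as items. For $j = 1,\dots,r$, the value of $x_j$ divides the layer into $Q$ \emph{round-$j$ classes} of size $b$. Classes from different rounds share at most one item.

To obtain pools of size $s$, write $s = mQ + b$ with $0 \leq b < Q$. Take $m$ disjoint layers of height $Q$ and one of height $b$, making $Qs$ items. Each round has $Q$ tests. Independently for each layer and each round $j$, match the layer's round-$j$ classes to the tests of that round uniformly at random.

\begin{theorem} \label{layered}
If $c$ is bounded away from $0$ and $c \leq 2\rho$, then a layered first stage achieves
\[ \E T \leq nA + \big( \tfrac12 \psi(c) + o(1) \big) \rho^2. \]
\end{theorem}

\begin{proof}
Take $r$ and $s$ from Lemma \ref{params}(c) with $\Gamma = 0$, and let $Q = \lceil n/s \rceil$. Then $c' = Q/s \sim c$ and $Q = \Omega(1/p)$, so the array exists and the number of layers is bounded. Removing items cannot increase $\E T$, so it is enough to bound the cost on all $Qs < n+s$ items.

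Fix an item in a layer of height $b_0$. For each other layer $\alpha$, of height $b_\alpha>0$, let $V_{\alpha j}$ be the proportion of its round-$j$ classes that contain no defective. Put $W_j = \prod_\alpha V_{\alpha j}$, so that $\E W_j = q^{s-b_0}$. The item's own classes meet only in the item itself, and the matchings are independent. So it is hidden with probability
\[ \E \prod_{j=1}^r \big( 1 - q^{b_0-1} W_j \big) = \pi(s)^r \, \E \prod_{j=1}^r (1 + \xi_j), \qquad \xi_j = \frac{q^{b_0-1}(\E W_j - W_j)}{\pi(s)}. \]

We expand the last product. The linear terms have mean zero. For $j \neq j'$, a random round-$j$ class and an independent random round-$j'$ class of layer $\alpha$ share an item with probability $b_\alpha/Q$. Hence $\E V_{\alpha j} V_{\alpha j'} = q^{2b_\alpha}\big(1 + b_\alpha p/(Qq)\big)$, and
\[ \E\, \xi_j \xi_{j'} = \frac{q^{2s-2}}{\pi(s)^2} \Bigg( \prod_\alpha \Big( 1 + \frac{b_\alpha p}{Qq} \Big) - 1 \Bigg) = (1+o(1)) \, p \, \frac{s-b_0}{Q}. \]

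The terms of higher degree total at most $Y^3\e^Y$ in absolute value, where $Y = \sum_j |\xi_j|$. We always have $Y = O(\rho)$, so $Y^3\e^Y \leq p^{-O(1)}$. Each $V_{\alpha j}$ is an average of $Q$ independent indicators. By Hoeffding's inequality, they all lie within $Q^{-3/8}$ of their means except with probability $O(\rho)\exp(-2Q^{1/4})$. In that case $Y = O(\rho Q^{-3/8})$. Thus $\E Y^3\e^Y = O(\rho^3p^{9/8}) = o(p)$.

Summing $(s-b_0)/Q$ over all items gives
\[ mQ(s-Q) + b(s-b) = s^2 \big( 2mc' - m(m+1)c'^2 \big) \leq s^2 \psi(c'). \]
Consequently
\[ \E T \leq Qs \Big( p + \frac rs + q\pi(s)^r \Big) + q\pi(s)^r \bigg( (1+o(1)) \binom r2 p s^2 \psi(c') + o(np) \bigg). \]
By Lemma \ref{params}, the first term is at most $nA + O(\rho)$. Further, $q\pi(s)^r \sim 1/f \sim 1/(ps^2)$, while $np/f = O(\rho)$ and $\psi(c') = \psi(c) + o(1)$. The result follows.
\end{proof}

\subsection{Overlap-free first stage}

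In very large batches the difference between $nD(p)$ and $nA(p)$ may matter, so we use the exact pool sizes from \eqref{Adef}.

\begin{theorem} \label{free}
If $c \geq 2\rho$, then some first stage achieves $\E T \leq nA + (1+o(1))\rho$.
\end{theorem}

\begin{proof}
Let $w_1,\dots,w_r$ attain \eqref{Adef}. We build $r$ rounds in turn, with round $j$ a partition into $Q_j = \lceil n/w_j \rceil$ pools of size at most $w_j$.

Before building round $j$, join two items by an edge if they already share a pool. By Lemma \ref{params}(b), this graph has maximum degree at most $(1+o(1))\rho\sigma$, whereas $Q_j \geq (2-o(1))\rho\sigma$. The Hajnal--Szemer\'edi theorem \cite{HS} says that a graph of maximum degree less than $Q_j$ can be partitioned into $Q_j$ independent sets whose sizes differ by at most one. We take these sets as the pools.

No two items meet twice, so each is hidden with probability at most $\prod_j \pi(w_j)$. Also $T_1 \leq \sum_j n/w_j + r$. Hence $\E T \leq nA + r$.
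\end{proof}

\subsection{Non-conservative testing}

We now show that, in sparse batches, very few defectives fail to be definite defectives. The conditioning follows the usual analysis of the DD algorithm, as in \cite{JAS}.

\begin{lemma} \label{dd}
There is an absolute constant $\gamma \in (0,1/2]$ with the following property. Suppose $k/\rho \to \infty$ and $k \leq p^{-\gamma}$. In the design from the proof of Theorem \ref{cpi}, the number $U$ of defectives that are not definite defectives has $\E U = o(\rho^2)$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may suppose that $k/\rho^2$ has a limit in $[0,\infty]$. If the limit is $0$, then $\E U \leq k$ is enough, so suppose it is positive.

Fix $\lambda \geq 1$. Condition on item $i$ being defective, and let $K$ count the other defectives. By the Chernoff bound, $|K-k| \leq \lambda k/\rho$ except with probability $2\exp(-\lambda^2k/(4\rho^2))$. Condition on such a value of $K$.

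Reveal the tests chosen by the defectives. The number $M_j$ of positive tests in round $j$ has mean $Q\pi_0 + O(\lambda k/\rho)$. By the bounded differences inequality, except with probability $\e^{-\Omega(k/\rho)} = o(1/k)$, we have
\[ M_j \geq Q/3 \ \text{ for all } j, \qquad \sum_j (M_j - Q\pi_0) \leq O(\lambda Q). \]
In addition, $i$ is the only defective in its test with probability $\frac12 + o(1)$, independently in each round. So this happens in at least $r/3$ rounds, except with probability $\e^{-\Omega(\rho)}$.

Given the defectives' tests, the nondefectives are hidden independently, each with probability
\[ \prod_j \frac{M_j}{Q} \leq \pi_0^r \exp \Bigg( \sum_j \frac{M_j - Q\pi_0}{Q\pi_0} \Bigg) \leq C_\lambda p. \]
Here $C_\lambda\geq1$ depends only on $\lambda$, and we used $\pi_0^r = O(p)$, which follows from \eqref{pizero} and Lemma \ref{params}(c). So at most $2C_\lambda k$ nondefectives are hidden, except with probability $\e^{-\Omega(k)}$.

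Now condition on which nondefectives are hidden. In each round, each of them independently chooses a uniformly random positive test. A test in which $i$ is the only defective therefore avoids all of them with probability at least $(1-3/Q)^{2C_\lambda k}$, which is bounded below in terms of $\lambda$. These events are independent between rounds, and any one of them makes $i$ a definite defective. Hence, for some $\gamma(\lambda) > 0$,
\[ \E U \leq 2k \exp \big( -\lambda^2k/(4\rho^2) \big) + kp^{\gamma(\lambda)} + o(1). \]

If $k/\rho^2$ is bounded, this is at most $8\rho^2/\lambda^2 + o(1)$, and we let $\lambda \to \infty$. If $k/\rho^2 \to \infty$, we take $\lambda = 1$ and $\gamma = \min\{\gamma(1), 1/2\}$.
\end{proof}

\section{Lower bounds}

The bounds of \cite{aldridge, mezard} use the Harris (or FKG) inequality \cite{harris}: a family of pools is at least as likely to be all positive as it would be if the pools were disjoint. We need to know how much is lost in this step. Quantitative correlation inequalities for two general increasing events go back to Talagrand \cite{talagrand}. Here we need a bound for many pools, with an asymptotically sharp constant, that stays valid when the total correlation is large.

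\subsection{A refinement of the Harris inequality}

Consider a finite family of nonempty pools, possibly with repeats. For a subfamily $S$, let $P(S)$ be the probability that every pool in $S$ is positive. Write $\pi_t = P(\{t\})$ and
\[ G(S) = \ln P(S) - \sum_{t \in S} \ln \pi_t . \]
For distinct $t,u \in S$, let $N_S(t,u)$ be the probability that $t$ and $u$ are negative while the rest of $S$ is positive. Let $\kappa_{tu} = 1 - q^{|t \cap u|}$ be the probability that $t \cap u$ contains a defective.

\begin{lemma} \label{step}
For every $t \in S$,
\[ G(S) - G(S \setminus t) \geq \sum_{u \in S \setminus t} \kappa_{tu} \, \frac{N_S(t,u)}{P(S)}. \]
In particular, $G$ is nonnegative, and is nondecreasing under inclusion.
\end{lemma}

\begin{proof}
Let $Z$ be the family of pools in $S \setminus t$ that have no defective outside $t$. It is independent of the items in $t$. Hence
\begin{align*}
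P(S) &= P(S \setminus t) - (1-\pi_t)\, \PP(Z = \emptyset), \\
P(S \setminus t) &\geq \PP(Z = \emptyset) + \sum_{u \in S \setminus t} \kappa_{tu} \, \PP(Z = \{u\}).
\end{align*}
Also $(1-\pi_t)\,\PP(Z = \{u\}) = N_S(t,u)$. Eliminating $\PP(Z = \emptyset)$ gives
\[ P(S) \geq \pi_t P(S \setminus t) + \sum_{u \in S \setminus t} \kappa_{tu} N_S(t,u). \]
Divide by $P(S)$, and apply $-\ln y \geq 1-y$ to $y = \pi_t P(S \setminus t)/P(S)$.
\end{proof}

The next lemma says that each item shared by two balanced pools contributes nearly $p$ to $G$. We may have to discard some pools to make this true, but each discarded pool makes a fixed contribution of its own.

\begin{lemma} \label{peel}
Let $0 < \epsilon \leq 1/100$, and suppose $|\pi_t - \frac12| \leq \epsilon$ for all $t \in S_0$. Then there is a subfamily $S^* \subseteq S_0$ with
\[ G(S_0) \geq \frac\epsilon2 \, |S_0 \setminus S^*| + (1 - 14\epsilon) \, p \sum_{\{t,u\} \subseteq S^*} |t \cap u| . \]
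\end{lemma}

\begin{proof}
Start from $S = S_0$, and remove pools until none remain. If some pair satisfies $G(S) - G(S \setminus \{t,u\}) > \epsilon$, discard both its members. Otherwise, remove any one pool $t$ and put it in $S^*$.

Consider a step of the second kind, and any $u \in S \setminus t$. Since no pair could be discarded, $P(S \setminus \{t,u\}) \geq \e^{-\epsilon} P(S)/(\pi_t\pi_u)$. By Lemma \ref{step}, $P(S \setminus t) \leq P(S)/\pi_t$, and likewise for $u$. Inclusion--exclusion now gives
\begin{align*}
\frac{N_S(t,u)}{P(S)} &= \frac{P(S \setminus \{t,u\}) - P(S \setminus t) - P(S \setminus u) + P(S)}{P(S)} \\
&\geq \frac{(1-\pi_t)(1-\pi_u) - \epsilon}{\pi_t\pi_u} \geq 1 - 12\epsilon .
\end{align*}
Using Lemma \ref{step} again,
\[ (1-12\epsilon)\kappa_{tu} \leq G(S) - G(S \setminus t) \leq G(S) - G(S \setminus \{t,u\}) \leq \epsilon, \]
so $\kappa_{tu} \leq 2\epsilon$. As $p|t \cap u| \leq -\ln(1-\kappa_{tu}) \leq \kappa_{tu}/(1-\kappa_{tu})$, we get $\kappa_{tu} \geq (1-2\epsilon)p|t \cap u|$. This step therefore lowers $G$ by at least
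\[ (1-14\epsilon) \, p \sum_{u \in S \setminus t} |t \cap u| . \]

Add up the decreases in $G$ over all steps. Each pair within $S^*$ is counted when the first of its members is removed.
\end{proof}

\subsection{Lower bound for conservative two-stage testing}

We combine Lemma \ref{peel} with a count of overlaps, of the kind used in the Johnson bound for codes \cite{johnson}.

\begin{theorem} \label{lower}
Every conservative two-stage algorithm has $\E T \geq nA$. Suppose that $p \to 0$, with $n = n(p)$ arbitrary, and that $\E T \leq nA + o(k\rho)$. Then
\[ \E T \geq nA + \big( \tfrac12 \psi(c) - o(1) \big) \rho^2. \]
\end{theorem}

The first sentence is the bound of \cite{mezard}, which we recover on the way.

\begin{proof}
We may take the first stage to be deterministic. Deleting a first-stage test with at most one item saves a test and causes at most one retest. So we may also assume that every test $t$ has size $w_t \geq 2$.

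For an item $i$, let $S_i$ be the family of its tests, each with $i$ removed. Let $\mathbf w_i$ list their original sizes, and put $G_i = G(S_i) \geq 0$. Then $i$ is hidden with probability $\e^{G_i} \prod_{t \in S_i} \pi(w_t)$. Sharing each test among its members gives the exact formula
\[ \E T - nA = \frac1f \sum_{i=1}^n X_i, \qquad X_i = f \big( a(\mathbf w_i, G_i) - A \big). \]
Let $v_i$ be the value of $v$ for $(\mathbf w_i, G_i)$. From $a(\mathbf w_i, 0) \geq A$ and from \eqref{identity}, respectively,
\begin{align}
X_i &\geq \e^{v_i} (1 - \e^{-G_i}) \geq 0, \label{X1} \\
X_i + \Delta &= \sum_{t \in S_i} d(w_t) + G_i + (\e^{v_i} - 1 - v_i). \label{X2}
\end{align}
The first of these shows that $\E T \geq nA$. From now on, fix $0 < \epsilon \leq 1/100$ and assume $\E T \leq nA + o(k\rho)$.

\emph{Step 1: every item pays for its correlation.} We claim that, for small $p$ and all $i$,
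\begin{equation} \label{pay}
X_i \geq (1-\epsilon) G_i .
\end{equation}
If $G_i \geq \Delta/\epsilon$, or if $\e^{v_i} - 1 - v_i \geq \Delta$, this follows from \eqref{X2}. Otherwise, since $\Delta \to 0$, both $G_i$ and $v_i$ are $o(1)$, uniformly in $i$. Then it follows from \eqref{X1}.

\emph{Step 2: items are in about $\rho$ balanced tests.} All averages in this step are over the items. By assumption, the average of $X_i$ is $o(fk\rho/n) = o(\rho)$. Using \eqref{X2} and $|v| \leq \e^v - v$, the averages of $\sum_{t \in S_i} d(w_t)$, of $G_i$ and of $|v_i|$ are all $o(\rho)$. Therefore
\[ \sum_{t \in S_i} |\ln \pi(w_t)| = \ln(qf) + G_i - v_i \]
has average $(1+o(1))\rho \ln 2$.

Call a test \emph{balanced} if $|\pi(w_t) - \frac12| \leq \epsilon$. By \eqref{bad}, unbalanced tests contribute only $o(\rho)$ to this average. A balanced test contributes at most $(1+3\epsilon)\ln 2$ to each sum in which it appears. So the average item is in at least $(1 - 3\epsilon - o(1))\rho$ balanced tests.

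Apply Lemma \ref{peel} to the balanced tests in $S_i$, and call the resulting subfamily $S_i^*$. Since $G$ is nondecreasing, at most $2G_i/\epsilon$ tests are discarded, which is $o(\rho)$ on average. For small $p$, the average of $|S_i^*|$ is therefore at least $(1-4\epsilon)\rho$. By convexity,
\begin{equation} \label{pairs}
\sum_i \binom{|S_i^*|}{2} \geq (1-9\epsilon) \frac{n\rho^2}{2}.
\end{equation}

\emph{Step 3: there are too few pairs of tests.} For a pair of tests $\{t,u\}$, let $m_{tu}$ be the number of items $i$ with $t,u \in S_i^*$. The sum of all the $m_{tu}$ is the left side of \eqref{pairs}. If $t,u \in S_i^*$, then these tests share at least $m_{tu} - 1$ items besides $i$. So Lemma \ref{peel} and \eqref{pay} give
\begin{equation} \label{overlap}
\E T - nA \geq (1-15\epsilon) \, \frac pf \sum_{\{t,u\}} m_{tu}(m_{tu} - 1).
\end{equation}

By Lemma \ref{params}(a), $T_1 \leq \E T = (1+o(1))n\rho/\sigma$. So there are at most $(1+o(1))n^2\rho^2/(2\sigma^2)$ pairs of tests. For integers $m$ and $j$ we have $(m-j)(m-j-1) \geq 0$, that is,
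\[ m(m-1) \geq 2jm - j(j+1). \]
Take $j = \lfloor 1/c \rfloor$, sum over all pairs, and use \eqref{pairs} and $n = c\sigma^2$. This gives
\[ \sum_{\{t,u\}} m_{tu}(m_{tu}-1) \geq \frac{\rho^2\sigma^2}{2} \Big( 2jc(1-9\epsilon) - (1+o(1)) \, j(j+1)c^2 \Big). \]
Since $jc \leq 1$ and $j(j+1)c^2 \leq 2$, the bracket is at least $\psi(c) - 18\epsilon - o(1)$. Substitute this into \eqref{overlap}, recall that $f \sim p\sigma^2$, and let $\epsilon \to 0$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Every sequence of parameters has a subsequence satisfying the hypotheses of one of Theorems \ref{cpi}, \ref{layered} and \ref{free}. This proves the upper bound. In particular, $T^* \leq nA + O(\rho^2) = nA + o(k\rho)$. So Theorem \ref{lower} applies to an optimal algorithm, and gives the lower bound. If $np^3 \to 0$, then $n(D(p) - A) = o(\rho^2)$ by Lemma \ref{params}.
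\end{proof}

\begin{proof}[Proof of Theorem \ref{noncons}]
Take $\gamma$ from Lemma \ref{dd}, so that $c \to 0$. The lower bound follows from Theorem \ref{main} and \eqref{compare}. For the upper bound, use the design of Theorem \ref{cpi} and omit the definite defectives from the second stage. By Lemma \ref{dd}, this saves $np - o(\rho^2)$ tests on average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
We have $nH(p) \sim k\rho$ and $nA \sim k\rho/\ln 2$. By \eqref{compare}, the two optima differ by at most $k = o(k\rho)$. So, for either version, the optimal rate tends to $\ln 2$ if and only if $T^* = nA + o(k\rho)$.

If $k/\rho \to \infty$, this holds by Theorem \ref{main}. Conversely, suppose it holds along a subsequence with $k = O(\rho)$. On that subsequence $c \to 0$, so Theorem \ref{lower} gives $T^* - nA \geq (\frac12 - o(1))\rho^2$. But $T^* - nA = o(k\rho) = o(\rho^2)$, a contradiction.
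\end{proof}

\begin{thebibliography}{99}

\bibitem{aldridge}
M.~Aldridge. Conservative two-stage group testing in the linear regime. arXiv:2005.06617, 2020.

\bibitem{survey}
M.~Aldridge, O.~Johnson, and J.~Scarlett. Group testing: an information theory perspective. \emph{Foundations and Trends in Communications and Information Theory}, 15(3--4):196--392, 2019.

\bibitem{berger}
T.~Berger and V.~I. Levenshtein. Asymptotic efficiency of two-stage disjunctive testing. \emph{IEEE Transactions on Information Theory}, 48(7):1741--1749, 2002.

\bibitem{broder}
A.~Z. Broder and R.~Kumar. A note on double pooling tests. arXiv:2004.01684, 2020.

\bibitem{CES}
S.~Chowla, P.~Erd\H os, and E.~G. Straus. On the maximal number of pairwise orthogonal Latin squares of a given order. \emph{Canadian Journal of Mathematics}, 12:204--208, 1960.

\bibitem{dorfman}
R.~Dorfman. The detection of defective members of large populations. \emph{Annals of Mathematical Statistics}, 14:436--440, 1943.

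\bibitem{HS}
A.~Hajnal and E.~Szemer\'edi. Proof of a conjecture of P.~Erd\H os. In \emph{Combinatorial Theory and its Applications, II}, pages 601--623. North-Holland, 1970.

\bibitem{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{JAS}
O.~Johnson, M.~Aldridge, and J.~Scarlett. Performance of group testing algorithms with near-constant tests per item. \emph{IEEE Transactions on Information Theory}, 65(2):707--723, 2019.

\bibitem{johnson}
S.~M. Johnson. A new upper bound for error-correcting codes. \emph{IRE Transactions on Information Theory}, 8(3):203--207, 1962.

\bibitem{kautz}
W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Transactions on Information Theory}, 10(4):363--377, 1964.

\bibitem{mezard}
M.~M\'ezard and C.~Toninelli. Group testing with random pools: optimal two-stage algorithms. \emph{IEEE Transactions on Information Theory}, 57(3):1736--1745, 2011. Numbering as in arXiv:0706.3104.

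\bibitem{talagrand}
M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 16(2):243--258, 1996.

\bibitem{tan}
N.~Tan, W.~Tan, and J.~Scarlett. Performance bounds for group testing with doubly-regular designs. arXiv:2201.03745, 2022.

\end{thebibliography}

\end{document}
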